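\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{teo}{Theorem}
\newtheorem*{nonteo}{Theorem}
\newtheorem{propi}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}
\title{\bf Sequential Classification Aggregation without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $n$ individuals can classify objects into $p$ categories when the objects arrive one at a time, with no known end, and each decision is final. Independence is not assumed. Optimality asks society to match the total assigned to a category whenever the individuals agree on it. If $p\geq n+3$, this axiom alone characterizes the fuzzy rules whose totals are, at each date, a weighted arithmetic mean of the individual totals. If $p\geq5$, it forces the totals of a crisp rule to be those of some individual. Under Zero Unanimity the thresholds become $n+2$ and $4$, and cannot be lowered. Under both axioms and i.i.d.\ crisp profiles with full support, crisp rules almost surely end in a dictatorship if $p\geq4$, and fuzzy rules end in a fixed Weighted Arithmetic Mean if $p\geq2n+1$. If the distribution is also symmetric in the categories and $n,p\geq3$, then the largest expected share of objects that a fuzzy rule can decide by plurality tends to one exactly when $p\leq n+1$.

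\noindent{\it Keywords}: Classification Aggregation; Sequential Decisions; Weighted Arithmetic Mean; Dictatorship.

\noindent{\it JEL Classification}: D71.
\end{abstract}

\section{Introduction}

Collective classification became a topic of social choice theory with the group identification problem of \citet{kr}. For three or more categories, none of which may be left empty, \citet{mm} prove that Independence and Unanimity lead to a dictator. Versions of this conclusion hold under weaker unanimity conditions \citep{chos}, in approximate form \citep{filmus}, and for fuzzy classifications with a strong notion of surjectivity \citep{adm}. Allowing an object to belong to several categories makes room for junta rules \citep{fks}.

\citet{fio} finds a way out through degrees of membership. He uses an axiom called Optimality: if all individuals assign the same total to a category, so does society. Building on \citet{anw}, he shows that Optimality, Independence and Zero Unanimity leave exactly the Weighted Arithmetic Means, and he proposes dynamic settings for further study.

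All these results rest on Independence, which forbids the decision on one object to use information about the others. This is hard to defend when totals matter. A committee that assigns recruits to departments, or divides successive grants among spending areas, will want to look at what it has already done. What it cannot do is look at cases that have not yet arrived, or reopen those that are closed. We impose only these two restrictions. Does the resulting freedom bring substantially new rules?

With enough categories it does not. If $p\geq n+3$, Optimality alone forces the social totals to be a weighted mean of the individual totals at every date (Theorem~\ref{main}). If Optimality holds up to a bounded error, so does the conclusion, however many objects arrive. For crisp rules with $p\geq5$, and any number of individuals, Optimality alone forces the social totals to equal those of some individual (Theorem~\ref{crisp}). Zero Unanimity lowers each threshold by one. Under that axiom we also describe all optimal fuzzy rules for every $n\geq2$ and $p\geq3$ (Theorem~\ref{all}).

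These restrictions on totals eventually govern individual objects. Assume both axioms, and let crisp profiles be drawn independently from a distribution with full support. Then a crisp rule almost surely ends with a permanent dictator if $p\geq4$, and a fuzzy rule ends with permanent weights if $p\geq2n+1$. On the other hand, suppose that $4\leq p\leq n+1$ and that the distribution treats categories alike. Then fuzzy rules, chosen as a function of $m$, can follow plurality on all but a vanishing expected share of the first $m$ objects (Theorem~\ref{long}). In this range, a vanishing share of fuzzy decisions is what separates plurality from dictatorship.

Sequences of collective decisions have been studied in judgment aggregation \citep{list,pz} and from the viewpoint of proportionality \citep{cgp}. Two results on online algorithms are closer to ours. \citet{bgls} show that one cannot always combine non-discriminatory experts so as to match the best of them while preserving equalized odds. \citet{ccgv} show that online apportionment can keep cumulative seats within quota exactly when there are at most three parties. Both papers ask whether a given target can be met, whereas we characterize all the rules that respect agreed totals. Our crisp rules resemble, at the level of totals, the generalized dictatorships of \citet{ge}.

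Section~\ref{basic} sets out the model. Section~\ref{results} contains the results, including a version of the crisp impossibility for a known number of objects and fixed quotas. Section~\ref{final} concludes.

\section{Basic Notions and Axioms}\label{basic}

The set of individuals is $N=\{1,\dots,n\}$ and the set of categories is $P=\{1,\dots,p\}$, with $n,p\geq2$. We write $\Delta(P)$ and $\Delta(N)$ for the sets of nonnegative row vectors with sum one, and $e_t$ for the unit vector of category $t$.

Objects $x_1,x_2,\dots$ arrive in sequence. The {\it profile} of $x_k$ is an $n\times p$ matrix $c^k$ whose row $c^k_i\in\Delta(P)$ gives the degrees of membership of $x_k$ according to individual $i$. A {\it history} is a finite sequence $(c^1,\dots,c^k)$. A {\it (fuzzy) rule} assigns to every nonempty history a social classification $y^k\in\Delta(P)$ of its last object. Thus $y^k$ may depend on the past in any way. The individual and social {\it totals} are
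$$D^k=c^1+\dots+c^k,\qquad Y^k=y^1+\dots+y^k .$$
We omit $k$ when the date is clear.

A profile is {\it crisp} if its rows are unit vectors, and we say that $i$ {\it proposes} $t$ if $c_i=e_t$. A {\it crisp rule} is defined only on histories of crisp profiles and always returns a unit vector. The next three axioms are the sequential forms of those in \citet{fio}. They apply to both kinds of rules.

\begin{defi}[Optimality]
A rule is optimal if, after every history and for every $t\in P$, $D_{1t}=\dots=D_{nt}=h$ implies $Y_t=h$. For $B\geq0$, it is $B$-optimal if the same hypothesis implies $|Y_t-h|\leq B$.
\end{defi}

For instance, if every manager would by now have sent twenty recruits to a department, then twenty have been sent there. The axiom applies at every date because any object may turn out to be the last.\footnote{Histories need not be surjective. Lemma~\ref{range} below shows that optimal rules satisfy $Y_t\geq\min_iD_{it}$, so they preserve the surjectivity condition of \citet{fio}, under which every total is at least one.}

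\begin{defi}[Zero Unanimity]
A rule is zero unanimous if $c^k_{1t}=\dots=c^k_{nt}=0$ always implies $y^k_t=0$.
\end{defi}

For a crisp rule, this says that the chosen category was proposed by someone. Our fuzzy constructions satisfy the following stronger axiom.

\begin{defi}[Fuzzy Consensus]
A rule satisfies Fuzzy Consensus if $\min_ic^k_{it}\leq y^k_t\leq\max_ic^k_{it}$ for every history and every $t\in P$.
\end{defi}

The {\it Weighted Arithmetic Mean} with weights $w\in\Delta(N)$ sets $y^k=wc^k$. With equal weights it is the {\it Arithmetic Mean}. We need two larger families.

\begin{defi}
A rule is a Cumulative Weighted Mean if after every history there is $w\in\Delta(N)$ with $Y=wD$. A crisp rule is a Relay Dictatorship if after every history there is $i\in N$ with $Y=D_i$.
\end{defi}

The weights may change over time, but the new weights must account for the totals of all past decisions. The following example shows how a precedent can bind without Independence.

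\begin{exa}\label{ex}
Let $n=2$ and $p=4$, and take an optimal, zero unanimous rule. The two individuals propose categories $1$ and $2$ for $x_1$, and categories $3$ and $4$ for $x_2$, respectively. Then $y^1=(\lambda,1-\lambda,0,0)$ and $y^2=(0,0,\lambda',1-\lambda')$. They might next propose $4$ and $1$, and would then agree that each of these two categories has total one. Society would have assigned $\lambda+(1-\lambda')+1$ to the two together. Hence $\lambda'=\lambda$, whether or not this third profile occurs.
\end{exa}

\section{Results}\label{results}

Our benchmark is the following static result, for $m$ objects that are classified simultaneously.

\begin{nonteo}[\citealp{fio}]
For $m\geq3$ and $m\geq p\geq2$, the non-dictatorial Weighted Arithmetic Means are the only non-dictatorial aggregators of surjective fuzzy classifications that are optimal, independent and zero unanimous.
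\end{nonteo}

In the sequential setting, one of these three axioms suffices for a characterization.

\begin{teo}\label{main}
Let $p\geq n+3$. A rule is optimal if, and only if, it is a Cumulative Weighted Mean. For zero unanimous rules the same holds when $p\geq n+2$.

In either case, if the rule is only $B$-optimal, then after every history there is $w\in\Delta(N)$ with $|Y_t-(wD)_t|\leq3p^2B$ for all $t\in P$.
\end{teo}

In the crisp counterpart, the threshold does not depend on $n$.

\begin{teo}\label{crisp}
Let $p\geq5$. A crisp rule is optimal if, and only if, it is a Relay Dictatorship. For zero unanimous crisp rules the same holds when $p\geq4$.
\end{teo}

The proofs use a few categories as working space. Suitable future profiles make society carry out the Euclidean algorithm on its own totals, until any departure from a weighted mean shows up in a single category.

Define the {\it gap} after a history as the matrix $G=D-\one Y$, where $\one\in\mathbb R^N$ is the column of ones. Its entries are $g_{it}=D_{it}-Y_t$, and each of its rows sums to zero. We write $g_t\in\mathbb R^N$ for column $t$, and $g(S)=\sum_{t\in S}g_t$. Note that $Y=wD$ if and only if $wG=0$.

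For vectors in $\mathbb R^N$, $v\sim v'$ means that $v-v'$ is a constant vector. So Optimality says that $g_t\sim0$ implies $g_t=0$. Inequalities, including strict ones, are meant in every entry, and a number added to a vector is added to every entry. The {\it spread} of $v$ is $\spr(v)=\max v-\min v$. The {\it disagreement} $\sigma=\sum_t\spr(g_t)$ depends only on $D$.

Lemmas~\ref{steer}--\ref{euclid} hold after every history, for fuzzy and for crisp rules. Their proofs, like those of Lemmas~\ref{two} and~\ref{merge}, use only the behaviour of the rule on continuations of that history, including the empty continuation. They therefore apply equally to a process that starts from given totals.

\begin{lem}\label{steer}
Let $S\subseteq P$ and let $v_t\in\mathbb R^N$, $t\in S$, satisfy $\sum_{t\in S}v_t\sim g(S)$. Some continuation leads to a gap $G'$ with
$$g'_t\sim v_t\ \ (t\in S),\qquad g'_t\sim g_t\ \text{ and }\ g'_t\leq g_t\ \ (t\notin S).$$
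Under Zero Unanimity, $g'_t=g_t$ for $t\notin S$, and so $g'(S)=g(S)$. For a crisp rule and integer vectors $v_t$, the continuation can be taken crisp and of length at most $\sum_{t\in S}\spr(v_t-g_t)$.
\end{lem}

\begin{proof}
The vectors $d_t=v_t-g_t-\min(v_t-g_t)$ are nonnegative and sum to $r\one$ for some $r\leq\sum_{t\in S}\spr(v_t-g_t)$. If $r$ is not an integer, round it up by adding a constant to one of them. Over the next $r$ objects, let individual $i$ assign a total of $(d_t)_i$ to each $t\in S$. With integer data this can be done crisply. Outside $S$, individual totals do not change and social totals cannot fall. Under Zero Unanimity they cannot rise either.
\end{proof}

We call this operation {\it steering} $S$. All columns in $S$ but one can be prescribed freely, up to constants.

\begin{lem}\label{range}
For a $B$-optimal rule and every $S\subseteq P$, we have $\min g(S)\leq pB$ and $\max g(S)\geq-pB$. In particular, $g(S)\sim0$ implies $-pB\leq g(S)\leq pB$.
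\end{lem}

\begin{proof}
We may assume $\emptyset\neq S\neq P$. Write $D_i(S)$ and $Y(S)$ for totals summed over $S$, and let $j$ minimize $D_j(S)$. Choose $h_t\geq\max_iD_{it}$ for $t\in S$ so that $r=\sum_{t\in S}h_t-D_j(S)$ is an integer. Over the next $r$ objects, let each $i$ assign $h_t-D_{it}$ to every $t\in S$, and assign $D_i(S)-D_j(S)$ to a category outside $S$. For a crisp rule take $h_t=\max_iD_{it}$, so that the continuation can be crisp and $r\leq\sigma$.

The individuals now agree on every category in $S$, and society has added at most $r$ to $S$. Hence $Y(S)+r\geq\sum_{t\in S}h_t-pB$, that is, $D_j(S)-Y(S)\leq pB$. The second inequality is the first one applied to $P\setminus S$.
\end{proof}

The next lemma is the main step. We write $|\ell|=\sum_t\ell_t$.

\begin{lem}\label{euclid}
Consider a $B$-optimal rule. Let $\ell\in\mathbb R^P$ be nonnegative with at least three zero entries, or at least two if the rule is zero unanimous. Then $\max(G\ell)\geq-3pB|\ell|$.
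\end{lem}

\begin{proof}
By homogeneity and continuity we may take $\ell$ to be an integer vector. We use induction on $|\ell|$, for all histories at once. If $\ell$ has at most one positive entry, Lemma~\ref{range} applies. Otherwise choose $s\neq t$ with $0<\ell_s\leq\ell_t$. It suffices to find a continuation with gap $G'$, and an integer vector $\ell'$ satisfying the hypothesis of the lemma, such that
\begin{equation}\label{step}
|\ell'|=|\ell|-\ell_s,\qquad G'\ell'\leq G\ell+3pB\ell_s .
\end{equation}

Suppose first that $\ell$ vanishes at three categories $a,b,d$. Steer $\{a,b,d\}$ so that $g'_a\sim g_s+g_t$ and $g'_b\sim-(g_s+g_t)$. Both $g'_a+g'_b$ and $g'_s+g'_t+g'_b$ are constant. Lemma~\ref{range} gives
$$g'_a\leq g'_s+g'_t+2pB\leq g_s+g_t+2pB .$$
The vector $\ell'=\ell+\ell_s(e_a-e_s-e_t)$ is nonnegative and vanishes at $s,b,d$. No column outside $\{a,b,d\}$ has increased, so (\ref{step}) holds.

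Suppose now that the rule is zero unanimous and that $\ell$ vanishes at two categories $a,b$. Steer $\{a,b\}$ so that the new column $a$, which we call $v$, satisfies $v\sim g_t$. We compare two ways of continuing from here.

In the first, we steer $\{b,s\}$ to make column $b$ equivalent to $-g_t$. This leaves columns $a$ and $t$ unchanged. Lemma~\ref{range}, applied to $\{a,b\}$ and $\{t,b\}$, shows that $v\leq g_t+2pB$.

In the second, we steer $\{a,s\}$ to make column $a$ constant, and we call the resulting gap $G'$. Then $g'_a\geq-B$ and $g'_a+g'_s=v+g_s$. Hence $g'_s\leq g_s+g_t+3pB$. The columns outside $\{a,b,s\}$ are unchanged, so (\ref{step}) holds with $\ell'=\ell-\ell_se_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A Cumulative Weighted Mean is clearly optimal. Conversely, take a $B$-optimal rule and a history, and define the convex sets
$$W_t=\{w\in\Delta(N):wg_t\geq-3pB\},\qquad t\in P.$$
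Let $T$ consist of $n$ categories. By the assumption on $p$, Lemma~\ref{euclid} applies to every nonnegative $\ell$ supported on $T$. The minimax theorem then gives a point of $\bigcap_{t\in T}W_t$. Since $\Delta(N)$ has dimension $n-1$, Helly's theorem gives a point $w$ in all the sets $W_t$. As $\sum_twg_t=0$, we obtain $|wg_t|\leq3p^2B$ for all $t$. For $B=0$ this says $Y=wD$.
\end{proof}

For Theorem~\ref{crisp} we begin with two individuals.

\begin{lem}\label{two}
Let $n=2$ and consider an optimal crisp rule. If $p\geq5$, or if $p\geq4$ and the rule is zero unanimous, then some row of $G$ is zero.
\end{lem}

\begin{proof}
Otherwise each row has a negative entry. By Lemma~\ref{range} these lie in different columns, say $g_{11}<0$ and $g_{22}<0$. By the same lemma, a column equivalent to $(0,-1)$ equals $(0,-1)$ or $(1,0)$, since its entries are integers.

If $p\geq5$, steer $\{3,4,5\}$ so that $g_3\sim(0,-1)$ and $g_4\sim-g_3$. Then $g_4=-g_3$ by Lemma~\ref{range}, and $g_{11},g_{22}$ remain negative. If the rule is zero unanimous and $p\geq4$, steer $\{3,4\}$ so that $g_3\sim(0,-1)$. If this gives $g_3=(1,0)$, also steer $\{1,4\}$ so that $g_4\sim-g_3$, and hence $g_4=-g_3$.

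In all cases we reach either $g_{11}<0$ and $g_3=(0,-1)$, or $g_{22}<0$ and $g_4=(-1,0)$. Let $K=\sigma+1$, where $\sigma$ is the initial disagreement. Then $g_1+Kg_3<0$ or $g_2+Kg_4<0$, contrary to Lemma~\ref{euclid}.
\end{proof}

Under Zero Unanimity we can merge the individuals one pair at a time. We keep track of the number of objects needed, for use in Proposition~\ref{quota}.

\begin{lem}\label{merge}
Let $p\geq4$ and consider a zero unanimous crisp rule, not necessarily optimal. If no row of $G$ is zero, then some continuation of length at most $C(\sigma+1)$ makes all rows equal and nonzero. Here $C$ depends only on $n$ and $p$.
\end{lem}

\begin{proof}
Let $n=2$, so that each object changes the disagreement by at most two. Follow the zero unanimous case of the proof of Lemma~\ref{two}. It steers at most twice. It then invokes Lemma~\ref{euclid}, which adds a column of spread one to another column $K=\sigma+1$ times. If the same categories $a,b$ are used throughout, every addition after the first takes at most four objects. This main continuation thus has length $O(\sigma+1)$. Each appeal to Optimality is made after leaving it by at most one further steering and one continuation from Lemma~\ref{range}, both of length $O(\sigma+1)$.

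The argument ends in a contradiction, so one of these appeals must fail. That is, after $O(\sigma+1)$ objects some column $t$ is a nonzero constant. Now steer $P\setminus\{t\}$ to make all columns constant. The two rows become equal and nonzero.

For general $n$, take two individuals with different rows, say $1$ and $2$. We extend each crisp profile of these two to everybody. Those who start with the same row as $1$ or $2$ copy that individual. Every other individual fixes a category in which her entry is negative, with equal rows making the same choice. If $1$ and $2$ propose the same category, she joins them. If they propose $s$ and $t\neq s$, she proposes $s$, unless $s$ is her fixed category, in which case she proposes $t$. Her fixed entry stays negative, since a unanimous object leaves the gap unchanged.

This induces a zero unanimous rule for individuals $1$ and $2$. By the first part, $O(\sigma+1)$ objects make their rows equal and nonzero. No row is then zero, the number of distinct rows has fallen, and the disagreement is $O(\sigma+1)$. We repeat this at most $n-1$ times.
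\end{proof}

\begin{proof}[Proof of Theorem~\ref{crisp}]
A Relay Dictatorship is clearly optimal. Under Zero Unanimity, the converse follows from Lemma~\ref{merge}. It remains to consider an optimal crisp rule with $p\geq5$.

Suppose that after some history no row of $G$ is zero. Call $T\subseteq P$ a {\it cover} if every row has a negative entry in a column of $T$. Choose a history and a cover with the least possible size $r$, say $T=\{1,\dots,r\}$. Partition $N$ into nonempty classes $N_1,\dots,N_r$ with $g_{it}<0$ for $i\in N_t$.

For each class $N_t$, choose an integer vector that dominates the totals of all its members and whose entry $t$ is $\max_{i\in N_t}D_{it}<Y_t$. These $r$ vectors can be chosen with the same sum. Continue the history until everybody has the totals chosen for her class. From then on, let each class act as one individual. We may thus assume that $n=r$ and $g_{ii}<0$ for all $i$. Lemma~\ref{range} excludes $r=1$, and Lemma~\ref{two} excludes $r=2$.

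In what follows, individual $i$ never proposes category $i$, so $g_{ii}$ stays negative. No column can then acquire two negative entries, because this would give a smaller cover.

Suppose $r\geq4$. Every individual can propose a category inside $\{1,2\}$ and one outside it. So the individuals can come to agree on the combined total of categories $1$ and $2$. By Lemma~\ref{range}, $g_1+g_2=0$. For $i\geq3$ both $g_{i1}$ and $g_{i2}$ are nonnegative, so both are zero. For the next object, let individuals $1$ and $4$ propose $2$, and let all others propose $1$. Lemma~\ref{range}, applied to $\{1,2\}$, forces society to choose $1$ or $2$. This makes $g_{41}$ or $g_{32}$ negative, a contradiction.

Suppose $r=3$. Using category $5$ to absorb the differences, the individuals can come to agree on both the combined total of $\{1,2\}$ and the total of $4$. Then $g_1+g_2=g_4=0$ and, as before, $g_{31}=g_{32}=0$. Let the three individuals propose $2$, $1$ and $4$, respectively. By Lemma~\ref{range}, society must choose in $\{1,2,4\}$. Choosing $1$ or $2$ gives individual $3$ a negative entry in that column. Choosing $4$ gives individuals $1$ and $2$ negative entries in column $4$. Each choice is a contradiction.
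\end{proof}

\subsection{All Optimal and Zero Unanimous Rules}

With fewer categories there are more fuzzy rules, and we can describe them exactly. For $p\geq3$, call an $n\times p$ matrix $G$ with zero row sums {\it balanced} if for every set $T$ of $p-2$ categories there is $w\in\Delta(N)$ with $wg_t=0$ for all $t\in T$. For a gap, this means that the social totals are a weighted mean on any $p-2$ categories.

\begin{teo}\label{all}
Let $p\geq3$.
\begin{enumerate}
\item[(a)] A zero unanimous rule is optimal if, and only if, its gap is balanced after every history.
\item[(b)] If $G$ is balanced, then for every profile $c$ there is $y\in\Delta(P)$, satisfying the inequalities of Fuzzy Consensus, such that $G+c-\one y$ is balanced.
\end{enumerate}
\end{teo}

Thus all optimal and zero unanimous rules are obtained by making, at each history, any zero unanimous decision that keeps the gap balanced. By (b), this procedure never gets stuck.

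\begin{proof}
(a) Every category lies in a set of $p-2$ categories, so a constant column of a balanced gap is zero. This gives Optimality.

Conversely, suppose that balance fails for $T=P\setminus\{a,b\}$. By separation there is $\ell\in\mathbb R^P$ with $\ell_a=\ell_b=0$ and $G\ell<0$. Steer $\{a,b\}$ so that $g'_b\sim0$. Then $g'_b=0$ and $G'\ell=G\ell$. Subtract $\min_{t\neq b}\ell_t$ from all entries of $\ell$, and then reset $\ell_b$ to zero. Neither change affects $G'\ell$. The new vector is nonnegative and has two zero entries, contrary to Lemma~\ref{euclid}.

(b) Put $\delta_j=e_j-e_{j+1}$ for $j<p$. We use the following observation.
\begin{equation}\label{cone}
\text{If each $\delta_j$ is a nonnegative combination of the rows, a gap is balanced.}
\end{equation}
Indeed, each $e_a-e_b$ with $a<b$ is then such a combination too, and its coefficients can be normalized to sum to one.

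If $wG=0$ for some $w\in\Delta(N)$, take $y=wc$. Otherwise, separation gives $\ell$ with $G\ell>0$. After perturbing $\ell$ and relabelling the categories, we have $\ell_1>\dots>\ell_p$. For each $j<p$, balance gives $w^j\in\Delta(N)$ with $w^jG=\lambda_j\delta_j$. Here $\lambda_j>0$, because $w^jG\ell>0$.

Let $z^j=w^jc$. For $0\leq l\leq p$, define $F^j_l=z^j_1+\dots+z^j_l$ and $F^*_l=\max_jF^j_l$. Put $y^*_l=F^*_l-F^*_{l-1}$. If $j$ attains the maximum at $l-1$ and $j'$ attains it at $l$, then $z^j_l\leq y^*_l\leq z^{j'}_l$. So $y^*$ lies in $\Delta(P)$ and satisfies Fuzzy Consensus.

Define the nonnegative $(p-1)\times(p-1)$ matrix $M$ by $M_{jl}=(F^*_l-F^j_l)/\lambda_j$, and let $G(\tau)=G+\tau(c-\one y^*)$. Since $y^*-z^j=\sum_{l<p}(F^*_l-F^j_l)\delta_l$, we have
\begin{equation}\label{perron}
\lambda_j^{-1}w^jG(\tau)=\sum_{l<p}(I-\tau M)_{jl}\,\delta_l .
\end{equation}
Let $\rho$ be the spectral radius of $M$. If $\rho<1$, then $(I-M)^{-1}=\sum_{r\geq0}M^r$ is nonnegative. By (\ref{cone}) and (\ref{perron}), $G(1)$ is balanced, and we take $y=y^*$.

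If $\rho\geq1$, put $\tau=1/\rho$. The Perron--Frobenius theorem gives a nonzero row vector $\beta\geq0$ with $\beta M=\rho\beta$. Let $w\in\Delta(N)$ be proportional to $\sum_j\beta_j\lambda_j^{-1}w^j$. Then $wG(\tau)=0$ by (\ref{perron}). The vector $y=\tau y^*+(1-\tau)wc$ satisfies Fuzzy Consensus, and
$$w(G+c-\one y)=wG+\tau(wc-y^*)=wG(\tau)=0 .$$
So the new gap is balanced.
\end{proof}

\subsection{The Long Run}

We now pass from totals to single objects. Let $c^1,c^2,\dots$ be independent crisp profiles with a common law $\mu$, which gives every crisp profile probability at least $\mu_0>0$. Opinions on the same object may be correlated, as when experts receive noisy signals about its true category. Call $\mu$ {\it symmetric} if it is invariant under relabelling the categories.

An object is {\it decided by plurality} if society assigns it with degree one to a category proposed by the largest number of individuals. Let $\pi_m$ be the supremum, over optimal and zero unanimous fuzzy rules, of the expected share of $x_1,\dots,x_m$ decided by plurality.

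\begin{teo}\label{long}
Under these assumptions on the profiles, the following hold.
\begin{enumerate}
\item[(a)] Consider an optimal crisp rule. If $p\geq5$, or if $p=4$ and the rule is zero unanimous, then almost surely there is $i\in N$ with $y^k=c^k_i$ for all large $k$.
\item[(b)] Consider an optimal and zero unanimous fuzzy rule. If $p\geq2n+1$, then almost surely there is $w\in\Delta(N)$ with $y^k=wc^k$ for all large $k$.
\item[(c)] If $n,p\geq3$ and $\mu$ is symmetric, then $\pi_m\to1$ if, and only if, $p\leq n+1$.
\end{enumerate}
\end{teo}

The dictator, the weights and the date from which they prevail may depend on the realized profiles. The proof uses a form of the classical estimate behind the transience of random walks in three dimensions.

\begin{lem}\label{anti}
Let $T\subsetneq P$ and $i\in N$. Let $H\subseteq\mathbb R^T$ be an affine subspace of codimension at least $d$, which may depend on the opinions of the individuals other than $i$. Then $\Pr(D^k_i|_T\in H)=O(k^{-d/2})$, with a constant that does not depend on $H$.
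\end{lem}

\begin{proof}
Write $\mu$ as a mixture in which the uniform law has weight $\varepsilon>0$. Condition on which objects are drawn from the uniform law, on the profiles of the remaining objects, and on the opinions of the other individuals. Then $H$ is fixed, and $D^k_i$ is a fixed vector plus a uniform multinomial vector. Except with exponentially small probability, the latter has at least $\varepsilon k/2$ trials.

Enlarge $H$ to have codimension exactly $d$. On $H$, some set $J$ of $|T|-d$ coordinates determines the other $d$. Condition also on the counts in $J$. Except with exponentially small probability, at least $\varepsilon k/(4p)$ trials remain, and they are uniform over at least $d+1$ categories. By Stirling's formula, $d$ of these counts take prescribed values with probability $O(k^{-d/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{long}]
(a) Call a date {\it separated} if the totals of any two individuals differ by at least two in some category. If $Y^{k-1}=D^{k-1}_i$ and $Y^k=D^k_j$, then
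\begin{equation}\label{relay}
D^{k-1}_i-D^{k-1}_j=c^k_j-y^k .
\end{equation}
If date $k-1$ is separated, this forces $j=i$ and $y^k=c^k_i$. Apply Lemma~\ref{anti} with $|T|=3$, taking for $H$ each of the $27$ integer points within one of $D^k_j|_T$ in every coordinate. It shows that date $k$ fails to be separated with probability $O(k^{-3/2})$. The claim follows from the Borel--Cantelli lemma and Theorem~\ref{crisp}.

(b) By Theorem~\ref{main} we can write $Y^k=w^kD^k$. Suppose that the vectors $D^{k-1}_i|_T$, $i\in N$, are affinely independent, and that nobody proposes a category of $T$ for $x_k$. No total in $T$ changes at date $k$. Therefore
\begin{equation}\label{lock}
w^k=w^{k-1}\quad\text{and}\quad y^k=w^{k-1}c^k .
\end{equation}
The affine hull of $n-1$ vectors has dimension at most $n-2$. By Lemma~\ref{anti}, affine independence on a proper subset $T$ with $|T|\geq n-1$ fails with probability $O(k^{-(|T|-n+2)/2})$. For $|T|=p-n\geq n+1$ this is summable. So almost surely, from some date on, affine independence holds on every set of $p-n$ categories. Each crisp profile leaves such a set unused, and (\ref{lock}) applies.

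(c) Suppose $p\geq n+2$, and let $T=P\setminus\{1,2\}$. By the estimate in (b), the vectors $D^{k-1}_i|_T$ are affinely independent with probability $1-O(1/k)$. Choose $i$ with $w^{k-1}_i>0$. With conditional probability at least $\mu_0$, she proposes $1$ for $x_k$ and all the others propose $2$. Then (\ref{lock}) gives $y^k_1>0$, although $2$ is the only plurality winner. These bounds hold for all rules, so $\limsup\pi_m\leq1-\mu_0$.

Suppose now that $p\leq n+1$, and fix a large $m$. Let $\bar c^k$ be the average of the rows of $c^k$. Let $\bar G^k$ be the gap that the Arithmetic Mean would produce, and let $E=Y^k-\sum_{j\leq k}\bar c^j$ be society's current deviation from that rule. Write $R(G)$ for the distance, in the maximum norm, from $G$ to the set of unbalanced matrices with zero row sums. Put $L=\lceil m^{1/4}\rceil$ and $L'=\lceil L^{3/4}\rceil$, and divide the objects into blocks of length $L+L'$. A block that begins after date $k$ is {\it safe} if $R(\bar G^k)>2L$.

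{\it The rule.} Each block is entered with $E=0$. In an unsafe block, use the Arithmetic Mean. In a safe block, decide the first $L$ objects by plurality. Break ties in favour of the lowest-numbered individual who proposes a tied winner.

The remaining $L'$ objects serve to remove the deviation. Before each of them, if $E\neq0$, choose $s,t$ with $E_s>0>E_t$. If both $s$ and $t$ are then proposed, make the {\it correction}
$$y=\bar c-\eta(e_s-e_t),\qquad\eta=\min\{1/n,E_s,-E_t\}.$$
In all other cases take $y=\bar c$. If a block ends with $E\neq0$, or if a profile is not crisp, abandon the scheme and use Theorem~\ref{all}(b) from then on.

Each object changes each entry of the gap by at most one. The gap therefore stays balanced during safe blocks, and hence at all dates. So the rule is optimal. It also satisfies Fuzzy Consensus, which on crisp profiles is the same as Zero Unanimity.

{\it Abandonment is unlikely.} During a plurality phase, the increments of $E$ are independent and bounded. They have mean zero because $\mu$ is symmetric. By the inequality of \citet{hoeffding}, the phase ends with $\|E\|_1\leq L^{2/3}$, except with probability $\exp(-\Omega(L^{1/3}))$. Each correction either lowers $\|E\|_1$ by $2/n$ or makes one more coordinate zero. Thus $nL^{2/3}+p$ corrections suffice. While $E\neq0$, each of the $L'$ objects allows a correction with conditional probability at least $\mu_0$. Hence a block fails with probability $\exp(-\Omega(L^{1/3}))$, and the probability of abandonment by date $m$ tends to zero.

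{\it Most blocks are safe.} The matrices $\bar G^k$ form a random walk in the space $V$ of $n\times p$ matrices with zero row and column sums. Its steps have mean zero by symmetry, and they span $V$ by full support. So $\bar G^k/\sqrt k$ converges in law to a Gaussian matrix $\Gamma$ with a density on $V$.

Let $|T|=p-2$. Since $p-2\leq n-1$, the rows of $\Gamma$ restricted to $T$ almost surely span $\mathbb R^T$. They also sum to zero, so the origin is interior to their convex hull. This persists under small perturbations, and so $R(\Gamma)>0$ almost surely. The function $R$ is continuous and positively homogeneous, and $L/\sqrt k\to0$ uniformly for $k\geq m^{3/4}$. Thus the blocks that begin after date $m^{3/4}$ are safe with probability tending to one uniformly. Since $L/(L+L')\to1$, we conclude that $\pi_m\to1$.
\end{proof}

The crisp impossibility does not depend on an open horizon. It also appears when the number of objects is known and Optimality is replaced by a single feasibility constraint.

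\begin{propi}\label{quota}
Let $p\geq4$ and $m=pq$. Consider a zero unanimous crisp rule that puts exactly $q$ of the first $m$ objects in each category whenever every individual does so. Let the individuals draw such classifications independently and uniformly. Then for every integer $1\leq L<m/2$, with probability at least $1-C'/\sqrt L$, society follows one individual on all of $x_{L+1},\dots,x_{m-L}$. Here $C'$ depends only on $n$ and $p$.
\end{propi}

\begin{proof}
Suppose that at date $k$ we have $q-D_{it}\geq C(\sigma+1)$ for all $i$ and $t$, with $C$ as in Lemma~\ref{merge}. Then $Y=D_i$ for some $i$. Otherwise the continuation given by that lemma, which keeps everybody within the quotas, could be completed with unanimous objects. The individuals would meet the quotas and society would not.

Each $q-D^k_{it}$ is hypergeometric with mean $(m-k)/p$. If all these variables are within $\varepsilon(m-k)$ of their mean, then $\sigma\leq2p\varepsilon(m-k)$. Fix $\varepsilon$ small in terms of $C$ and $p$. Hoeffding's inequality for sampling without replacement shows that the supposition above fails with probability $O(e^{-\gamma(m-k)})$, for some $\gamma>0$.

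Next put $\theta=k/m$ and $v=m\theta(1-\theta)\geq\frac12\min\{k,m-k\}$. For any integer vector $a$ with sum $k$, Stirling's formula gives
$$\Pr(D^k_i=a)=\frac{\prod_t\Pr(\mathrm{Bin}(q,\theta)=a_t)}{\Pr(\mathrm{Bin}(m,\theta)=k)}=O(v^{-(p-1)/2}).$$
So date $k$ fails to be separated with probability $O(v^{-3/2})$. The two failure probabilities, summed over $L\leq k\leq m-L$, amount to $O(L^{-1/2})$. If no failure occurs, (\ref{relay}) gives the claim.
\end{proof}

\subsection{Sharpness of the Assumptions}

In the following examples, individuals whose opinions are not specified share those of individual $1$.

\begin{itemize}
\item {\it Without Optimality.} Follow individuals $1$ and $2$ alternately. This rule is zero unanimous. After the first two objects of Example~\ref{ex}, its totals are not a weighted mean.

\item {\it Fuzzy rules with $3\leq p\leq n+1$.} Let $z=(1/p,\dots,1/p)$. Consider the first profile given by $c_i=z+\delta_i/p$ for $i<p$. The decision $z$ satisfies Fuzzy Consensus. The resulting gap has rows $\delta_i/p$, so it is balanced by (\ref{cone}), but no $w\in\Delta(N)$ gives $wG=0$. Make this decision at this history, and use Theorem~\ref{all}(b) everywhere else. The rule is optimal and satisfies Fuzzy Consensus, yet it is not a Cumulative Weighted Mean.

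\item {\it Crisp rules with $p=4$, without Zero Unanimity.} Let $u=D_1-D_2$ and $v=2Y-D_1-D_2$, so that $u_t$ and $v_t$ have the same parity. We keep $v$ equal, up to order, to one of
$$(0,0,0,0),\quad(1,-1,0,0),\quad(1,1,-1,-1),\quad(1,1,-2,0).$$
We also keep $u_s+u_t\neq0$ whenever $v_s=v_t=1$ with $s\neq t$, and $u_t\neq0$ whenever $v_t=-2$. Then $u_t=0$ implies $v_t=0$, so the rule is optimal.

If individuals $1$ and $2$ agree, follow them. If they propose $s\neq t$, update $u$ and put $f=v-e_s-e_t$. Society's choice adds two to one entry of $f$, and we always choose a smallest entry. If no entry of $f$ equals $1$, the result has one of the first two forms.

If only $f_1$ equals $1$, the result has the second form unless $f=(1,-1,-1,-1)$. In that case choose $r\neq1$ with $u_1+u_r\neq0$. Such an $r$ exists because $u_1$ is odd and $\sum_tu_t=0$.

If $f_1=f_2=1$, then $\{s,t\}=\{3,4\}$, and $(f_3,f_4)$ is $(-3,-1)$ or $(-2,-2)$ up to order. The first case gives the third form. In the second, $u_3+u_4=-(u_1+u_2)\neq0$, so we can leave the entry $-2$ in a category where $u$ is nonzero.

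After two identical disagreements between $1$ and $2$ at the start, $Y$ is the midpoint of $D_1\neq D_2$. So this rule is not a Relay Dictatorship.

\item {\it Zero unanimous crisp rules with $p\leq3$.} Use the same construction. For $p=3$, $v$ is now $0$ or $(1,-1,0)$ up to order. From the latter, $f$ is $(0,-2,0)$, $(0,-1,-1)$ or $(1,-2,-1)$. In every case a smallest entry of $f$ can be chosen among the two proposed categories, so the rule is also zero unanimous. The case $p=2$ is the restriction to two categories.
\end{itemize}

\section{Final Remarks}\label{final}

Dictatorships and weighted means are usually traced to Independence. When decisions are sequential and final, and there are enough categories, their cumulative forms already follow from respect for agreed totals. The sequential setting also shows a benefit of fuzziness that the static characterization does not reveal. For symmetric random opinions and $4\leq p\leq n+1$, occasional fractional decisions allow society to follow plurality almost always, while crisp rules satisfying the same axioms end in dictatorship.

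Some questions remain. For fuzzy rules without Zero Unanimity, the conclusion of Theorem~\ref{main} holds for $p\geq n+3$ and, by Lemma~\ref{range}, for $p=2$. It fails for $3\leq p\leq n+1$. We have not settled the case $p=n+2$. Nor do we claim that the bound $2n+1$ in Theorem~\ref{long}(b) is the best possible. Finally, our dynamics come from the arrival of new objects. Revisions of opinions about objects already classified, which \citet{fio} also has in view, call for a different model.

\end{document}
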